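# Online Control of Unknown Time-Varying Systems: A Zero-Entropy Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when sublinear regret is possible in online control of unknown linear time-varying systems. Take any closed, shift-invariant family of plants paired with uniformly stabilizing linear benchmark policies. Written as feedback laws, the benchmarks form a dynamical system under the time shift. We prove that the minimax regret is sublinear if this system has zero topological entropy, and at least linear otherwise. The plant may be unstable and may change arbitrarily fast.

The lower bound holds for every family of positive entropy. The upper bound is attained on all zero-entropy families by one algorithm, which is given neither the family nor a stabilizing controller. We deduce exact criteria for disturbance-action policies, disturbance-response policies, and asymptotically optimal control of the time-varying linear quadratic regulator. The dichotomy extends to nonlinear plants with nonlinear state-feedback benchmarks.

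## 1 Introduction

Regret guarantees for unknown time-invariant linear systems are by now standard. Much less is known about the linear time-varying (LTV) system

$$x_{t+1}=A_tx_t+B_tu_t+w_t \tag{1.1}$$

with unknown matrices. Minasyan, Gradu, Simchowitz and Hazan [14] obtained sublinear regret against disturbance-response policies when a quantity called *system variability* vanishes. For each small positive variability, they constructed a distribution of plants that forces linear regret. Against state feedback, by contrast, they obtained sublinear regret at any variability. They closed by asking what the correct measure of variability is.

Variability, total variation and the number of jumps all measure how much the plant moves. A plant that oscillates at unknown frequencies moves a great deal, so these measures give only linear bounds for it, although its motion is regular. They also do not explain why the choice of benchmark matters. We give a criterion that is necessary and sufficient for each family of plants and benchmarks.

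### 1.1 Contributions

**A dichotomy.** Write the benchmark in feedback form, $u_t=\sum_iK_t^{[i]}x_{t-i}$. Sublinear regret is possible exactly when the possible gain sequences have zero topological entropy (Theorem 3.4). This means that, at every resolution, only $e^{o(n)}$ patterns of length $n$ occur. The plant enters the criterion only through these gains.

**A universal controller.** One algorithm, knowing only the dimensions and the horizon, has sublinear regret on every family on which any algorithm does (Theorem 3.6).

**The standard benchmarks.** Corollary 3.7 and Theorem 4.1 give the following criteria.

| Benchmark | Sublinear regret is possible if and only if |
|---|---|
| Disturbance action (DAC) | $(A_t,B_t)$ has zero entropy |
| Disturbance response (DRC) | the Markov operators have zero entropy |
| Stabilizing time-invariant feedback | always |
| Optimal LQR controller that knows the plant | the Riccati gains have zero entropy |

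The last row concerns a fixed, known quadratic cost and Gaussian noise. Theorem 4.2 treats nonlinear systems.

These results identify the boundary of sublinear regret. They do not give rates or a practical algorithm.

**Paper structure.** Section 2 gives the setting and Section 3 the main results. Section 4 treats LQR and nonlinear systems, and Section 5 lists open questions. Complete proofs are in Appendices A–C.

### 1.2 Related Work

**Low-regret control.** We use the nonstochastic model of [1]. It was extended to unknown time-invariant plants in [5, 9, 19] and to known LTV plants in [8]. For known time-invariant plants, Xu [22] characterizes the learnability of general policy classes through online learning with switching costs.

**Unknown LTV dynamics.** The closest work is [14]. Other guarantees assume small total variation [12, 23] or few changes [15]. Classical adaptive control also allows fast variation of known structure [20]. To our knowledge, earlier regret lower bounds concern specially constructed families, and no necessary and sufficient condition for general families was known.

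**Selection among controllers.** Batched bandit methods [2] are applied to fixed controllers in [10, 11, 14], and [10] allows destabilizing candidates. We use Exp4 [3], plurality elimination as in [4], and an enumeration of controllers in the spirit of Mårtensson [13].

**Entropy.** Zames [24] proposed metric complexity as a foundation for adaptive control; see also [18]. The feedback entropy of [16] measures a different resource, the data rate needed to control a known plant. The links between zero entropy, prediction and filtering are classical [6, 7, 17]. Our lower bound adapts Pinsker's remote-past argument to a learner that controls its observations and need not be stationary.

## 2 Problem Setting

Write $z_t=(x_t,u_t)\in\mathbb R^{d_x+d_u}$ and $f_t(z_t)=A_tx_t+B_tu_t$. We set $x_1=0$, and all signals vanish for $t\le0$. An oblivious adversary fixes the plant, the disturbances and the costs $c_t$. After playing $u_t$, the learner observes $x_{t+1}$ and $c_t$.

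**Assumption 1.** The costs satisfy $0\le c_t(z)\le L(1+\|z\|^2)$ and $|c_t(z)-c_t(z')|\le L(1+\|z\|+\|z'\|)\|z-z'\|$.

### 2.1 Benchmarks and Policy Classes

**Definition 2.1.** A *model* is a sequence $\omega=(A_t,B_t,K_t^{[0]},K_t^{[1]},\dots)_{t\in\mathbb Z}$. Its *policy, started at time $s$*, plays $u_t=\sum_{i=0}^{t-s}K_t^{[i]}x_{t-i}$. A *family* $\mathcal X$ is a nonempty set of models that is closed in the product topology and invariant under the time shift $\theta$.

Shift invariance says that prior knowledge does not single out an origin of time.

**Assumption 2.** There are $\kappa\ge1$ and $\rho\in(0,1)$ such that, in every model, $f_t$ is $\kappa$-Lipschitz and any two runs of the policy started at the same time $s$ satisfy

$$\|z_t-z_t'\|\le\kappa\Big(\rho^{t-s}\|x_s-x_s'\|+\sum_{j=s}^{t-1}\rho^{t-1-j}\|w_j-w_j'\|\Big). \tag{2.1}$$

This is uniform exponential stability of the benchmark's closed loop. Both assumptions are in force throughout. Applying (2.1) to impulse responses gives $\|K_t^{[i]}\|\le\kappa+\kappa\sum_{j<i}\|K_t^{[j]}\|$. Hence $\|K_t^{[i]}\|\le\kappa(1+\kappa)^i$, and $\mathcal X$ is compact.

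**Regret.** Let $z^\star$ be the trajectory of the policy started at time $1$. For an interval $I$, put

$$\mathrm{Regret}_I=\sum_{t\in I}\big(c_t(z_t)-c_t(z_t^\star)\big),\qquad \mathcal R_T(\mathcal X)=\inf_{\rm alg}\ \sup\ \mathbb E\,\mathrm{Regret}_{[T]}.$$

The supremum is over $\omega\in\mathcal X$, disturbances with $\|w_t\|\le W$, and convex costs. Here $W,L>0$ are fixed, and the algorithm may depend on $\mathcal X,W,L,T$. Pairing each plant with every policy of a class gives the usual regret against the best policy in hindsight.

**Policy classes.** The Markov operators are $G_t^{[i]}=A_t\cdots A_{t-i+1}B_{t-i}$. The state under zero input is $x_t^{\rm nat}=x_t-\sum_{i\ge0}G_{t-1}^{[i]}u_{t-1-i}$. Fix $m\ge1$ and $R_M>0$. For parameters with $\sum_{i<m}\|M^{[i]}\|\le R_M$, the DRC, DAC and feedback policies play, respectively,

$$u_t=\sum_{i<m}M^{[i]}x^{\rm nat}_{t-i},\qquad u_t=\sum_{i<m}M^{[i]}w_{t-1-i},\qquad u_t=\sum_{i<m}M^{[i]}x_{t-i}.$$

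Substituting for $x^{\rm nat}$ or $w$ puts each in the form of Definition 2.1.

**Notation.** For a random vector, $\|X\|_4=(\mathbb E\|X\|^4)^{1/4}$. Logarithms are natural. Constants $C$ may change from line to line.

## 3 Online Control over Linear Policies

**Definition 3.1.** Let $g$ be a continuous vector- or matrix-valued function on a compact shift-invariant set, and put $g_t=g\circ\theta^t$. Let $N_g(n,\delta)$ be the least number of sup-norm balls of radius $\delta$ that cover all sequences $(g_1,\dots,g_n)$. The *topological entropy* of $g$ is

$$h(g)=\sup_{\delta>0}\lim_{n\to\infty}\tfrac1n\log N_g(n,\delta).$$

A family has *zero policy entropy* if $h(K^{[i]})=0$ for every $i$, and *positive policy entropy* otherwise.

**Fact 3.2.** A continuous function of countably many zero-entropy sequences has zero entropy.

Indeed, by uniform continuity it is determined up to $\delta$ by finitely many coordinates at a finite resolution, and covering numbers multiply.

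**Example 3.3.** Let $(A_t,B_t)=F(\varphi(t)\bmod1)$. Here $\varphi$ is a vector of polynomials of bounded degree with unknown coefficients, and $F$ is an unknown member of a compact set of continuous functions on a torus. The covering numbers are polynomial in $n$, so the entropy is zero. This includes quasi-periodic and chirped plants, whose variability is typically of order one.

Entropy is also zero if the variability, or the total variation per step, tends to zero uniformly over long windows. Switching between two plants subject only to a fixed dwell time has positive entropy.

**Theorem 3.4 (Zero-entropy law).** *If $\mathcal X$ has zero policy entropy, then $\mathcal R_T(\mathcal X)=o(T)$. Otherwise $\liminf_T\mathcal R_T(\mathcal X)/T>0$.*

### 3.1 A Linear Regret Lower Bound

Consider the following *tracking game*. The vectors $\zeta_t=(w_t,\xi_t)\in\mathbb R^{d_x}\times\mathbb R^{d_x+d_u}$ are independent standard Gaussians conditioned on $\|\zeta_t\|\le R$, where $R\le\infty$. After playing $u_t$, the learner sees $x_{t+1}$ and a noisy copy $y_t=z_t^\star+\xi_t$ of the benchmark.

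**Theorem 3.5.** *Suppose $\mathcal X$ has positive policy entropy. There are a probability measure $\mu$ on $\mathcal X$ and constants $\epsilon_0,R_0,T_0>0$ such that, for $\omega\sim\mu$, $R\in[R_0,\infty]$ and $T\ge T_0$, every learner satisfies*

$$\mathbb E\sum_{t=1}^T\|z_t-z_t^\star\|^2\ge\epsilon_0T.$$

This gives the second half of Theorem 3.4. Take $R=R_0$ and rescale all signals by $W/R_0$. Use the oblivious costs $c_t(z)=c_0\|z-y_t\|^2$, which satisfy Assumption 1 for small $c_0>0$. Since $\xi_t$ is centered and independent of $(z_t,z_t^\star)$, the expected regret is $c_0\,\mathbb E\sum_t\|z_t-z_t^\star\|^2$.

Counting information does not prove Theorem 3.5. The learner can acquire information at a rate far above the policy entropy, and one part of the plant may announce future gains through an error-correcting code.

*Proof sketch.* We show that a successful learner can see arbitrarily far ahead. We run it on $n$ fabricated observations. The noise could have produced these, so the learner must answer them correctly, and its answers reveal the gain $n$ steps in the future. On the other hand, a learner with bounded average energy learns little beyond a finite quantization of the model's past. For large $n$, that quantization does not determine the gain $n$ steps ahead. Appendix B gives the details.

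### 3.2 A Universal Algorithm

**Theorem 3.6.** *There is an algorithm, depending only on $d_x,d_u$ and $T$, such that for every family of zero policy entropy and all $W,L$,*

$$\sup\ \max_{I\subseteq[T]}\ \mathbb E\,\mathrm{Regret}_I=o(T).$$

*The supremum is over models in the family and over oblivious, possibly random, costs and disturbances with $\sup_t\|w_t\|_4\le W$. The costs need not be convex, and only their values $c_t(z_t)$ are used.*

A *routine* is a causal control rule that can be started at any time and ignores the earlier past. The main component of the algorithm selects among routines, which we call *letters*.

> **Algorithm 1 (Shielded Exp4).**
> **Input:** a routine $\mathsf S$, a perfect square $\ell\ge4$, a finite set $\mathcal A$ of letters, and a dictionary $D\subseteq\mathcal A^n$.
> Set $\eta=\ell^{-3}\sqrt{\log(2|D|)/(n|\mathcal A|)}$. Repeat the following epoch of $n$ blocks of length $\ell$, each time starting from uniform weights on $D$. In block $\tau$:
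> 1. Let $p_\tau(a)$ be the normalized weight of the words whose $\tau$-th letter is $a$. Draw $a_\tau\sim p_\tau$.
> 2. Follow $a_\tau$ until it proposes a pair with $\|z_t\|>\ell$, or until only $\sqrt\ell$ steps remain. From that step to the end of the block, run $\mathsf S$ instead.
> 3. Let $g$ be the cost of the block. Multiply the weight of each word whose $\tau$-th letter is $a_\tau$ by $\exp(-\eta g/p_\tau(a_\tau))$.

*Proof sketch.* A block of feedback gains can be executed without knowing the plant, so nothing needs to be identified. We take quantized blocks of gains as letters. The alphabet does not grow with $n$, and zero entropy gives $\log|D|=o(n)$. The average regret of Exp4 therefore vanishes. A second dictionary, combined with an elimination rule, supplies a stabilizer $\mathsf S$. Applying both constructions once more, to an enumeration of the resulting routines, removes the dependence on the family. See Appendix A.

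### 3.3 The Three Policy Classes

**Corollary 3.7.** *Let $\mathcal P$ be a compact shift-invariant set of plants.*

1. *Suppose the products $A_t\cdots A_{t-i+1}$ decay exponentially, uniformly on $\mathcal P$. Sublinear regret against DRC is possible if and only if $h(G^{[i]})=0$ for all $i$. Against DAC it is possible if and only if $h(A,B)=0$.*
2. *Sublinear regret is always possible against the time-invariant feedback policies that satisfy (2.1) on the realized plant, even when $\kappa,\rho$ are unknown.*

The first two criteria differ. Take $B_t=(1,0)^\top$ and $A_t=\mathrm{diag}(0,\pm\frac12)$ with arbitrary signs. The Markov operators are constant, so the system variability of [14] is zero. Regret against DAC is nevertheless linear.

## 4 Optimal Regulation and Nonlinear Systems

For optimal benchmarks, the lower bound needs no adversarial costs. Fix $c(z)=x^\top Q_xx+u^\top Q_uu$ with $Q_x,Q_u\succ0$, and let the $w_t$ be independent standard Gaussians.

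Let $\mathcal P$ be a compact shift-invariant set of plants that is *uniformly stabilizable*. By this we mean that the Riccati equations

$$K_t=-(Q_u+B_t^\top P_{t+1}B_t)^{-1}B_t^\top P_{t+1}A_t,$$
$$P_t=Q_x+K_t^\top Q_uK_t+(A_t+B_tK_t)^\top P_{t+1}(A_t+B_tK_t) \tag{4.1}$$

have two-sided solutions with $0\preceq P_t\preceq\bar pI$ for a common $\bar p$. Write $J_T$ for expected total cost. Let $J_T^\star$ be its minimum over causal controllers that know the whole plant sequence in advance.

**Theorem 4.1.** *The gain $K_0$ is a continuous function on $\mathcal P$. If $h(K)=0$, the algorithm of Theorem 3.6 satisfies $\sup_{\mathcal P}(J_T-J_T^\star)=o(T)$. If $h(K)>0$, every algorithm has $\sup_{\mathcal P}(J_T-J_T^\star)=\Omega(T)$.*

By Fact 3.2, zero entropy of the plant is sufficient. It is not necessary: multiplying each pair $(A_t,B_t)$ by an arbitrary sign leaves (4.1) unchanged.

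Now let a model consist of a plant $x_{t+1}=f_t(z_t)+w_t$ and a policy $u_t=\pi_t(x_t)$. Assume that all $f_t,\pi_t$ are $\kappa$-Lipschitz, vanish at the origin, and lie in sets that are compact for the norm $\|g\|_*=\sup_z\|g(z)\|/(1+\|z\|)$. Bounded linear parts plus uniformly bounded, uniformly Lipschitz nonlinearities are an example. Let $\mathcal X$ be a closed shift-invariant family of such models satisfying (2.1).

**Theorem 4.2.** *If $h(\pi(x))=0$ for every $x\in\mathbb R^{d_x}$, then $\mathcal R_T(\mathcal X)=o(T)$ for every $W$. Otherwise $\mathcal R_T(\mathcal X)=\Omega(T)$ for all sufficiently large $W$.*

Appendix C proves Corollary 3.7 and both theorems.

## 5 Discussion and Future Work

For the question of sublinear regret, the measure asked for in [14] is the entropy of the benchmark's feedback form. This also explains the contrast found there. A fixed gain has zero entropy on every plant, whereas a fixed DRC or DAC parameter inherits entropy from the plant.

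Three questions remain. Which growth rates of $N_g(n,\delta)$ allow polynomially small average regret in polynomial time? Does the law hold under partial observation? Does it hold for nonlinear policies with memory, where our way of reading the policy from fabricated runs does not apply?

## Appendix A. Sublinear Regret at Zero Entropy

For a block of time steps, let $x$ be its initial state, $x^+$ the state just after it, and $\bar w=1+\max\|w_t\|$ over the block.

### A.1 Dictionaries

Call a letter *$\gamma$-accurate* on a block if the following holds for all initial states and disturbances. Its run and the run of the policy, both started at the beginning of the block, differ by at most $\gamma(\|x\|+\bar w)$ in every $z_t$ and in $x^+$.

**Lemma A.1.** *Suppose $\mathcal X$ has zero policy entropy, and fix $\ell$ and $\gamma>0$. There are a finite set $\mathcal A$ of rational linear feedback routines of length $\ell$, and sets $D_n\subseteq\mathcal A^n$ with $\log|D_n|=o(n)$, with the following property. For every model and any $n$ consecutive blocks, some word of $D_n$ has all its letters $\gamma$-accurate on their blocks.*

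*Proof.* On one block the policy uses a finite array of gains from a bounded set. The trajectory is linear in the initial state and the disturbances. Its coefficients are polynomials in this array and the bounded plant matrices. Hence, for some uniform $\delta>0$, every array within $3\delta$ of the true one is $\gamma$-accurate.

Let $\mathcal A$ be a rational $\delta$-net of the arrays. By zero entropy and shift invariance, $e^{o(n)}$ balls of radius $\delta$ cover all sequences of $n$ consecutive arrays. Choose one such sequence in each ball and round it to $\mathcal A^n$. ∎

### A.2 Stabilization

For $\Gamma\ge2$ put $\lambda=1-1/\Gamma$. A deterministic routine is a *$\Gamma$-stabilizer* of a plant if, for all starting times $s$, initial states and disturbances,

$$\|z_t\|\le\Gamma\Big(1+\lambda^{t-s}\|x_s\|+\sum_{j=s}^{t-1}\lambda^{t-1-j}\|w_j\|\Big). \tag{A.1}$$

**Lemma A.2.** *Let $\mathcal A$ be a finite set of deterministic letters of length $\ell$. Let $D\subseteq\mathcal A^n$ and $\Lambda\ge1$ satisfy $(4\Lambda)^{|\mathcal A|\log|D|}\le4^{n-1}$. These data determine a routine that is a $\Gamma(\ell,n,\Lambda)$-stabilizer of every plant with the following two properties.*

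1. *On every block, every letter keeps all $\|z_t\|$ and $\|x^+\|$ at most $\Lambda(\|x\|+\bar w)$.*
2. *For any $n$ consecutive blocks, some word has all its letters contracting on their blocks. This means $\|x^+\|\le\frac14\|x\|+\Lambda\bar w$ for all initial states and disturbances.*

*Proof.* Work in epochs of $n$ blocks, with all words alive at the start of each epoch. Let $r_0$ be the initial state norm and $r_\tau$ the norm after block $\tau$. Put $\beta=1/(4n\Lambda^n)$.

In block $\tau$, play the letter proposed by the most living words, or a fixed letter if none is alive. If $r_\tau>r_{\tau-1}/4+\beta r_0$, declare a mistake and delete the words that proposed this letter.

Take $\bar w$ over the whole epoch. By property 1, all norms in the epoch, including $r_n$, are at most $\Lambda^n(r_0+n\bar w)$. So $r_n\le C\bar w$ whenever $\beta r_0<\Lambda\bar w$.

Otherwise the contracting word is never deleted. Each mistake deletes at least a $1/|\mathcal A|$ fraction of the living words, so there are $k\le|\mathcal A|\log|D|$ mistakes. In every block $r_\tau\le b_\tau r_{\tau-1}+\beta r_0$, where $b_\tau=\Lambda$ on a mistake and $b_\tau=1/4$ otherwise. Hence

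$$r_n\le(4\Lambda)^k4^{-n}r_0+n\Lambda^n\beta r_0\le r_0/2.$$

In both cases $r_n\le r_0/2+C\bar w$. Iterate this over complete epochs, and use the bound from property 1 in the current epoch. By causality, only disturbances before $t$ enter. This gives (A.1) for sufficiently large $\Gamma$. ∎

### A.3 Analysis of Algorithm 1

Put $R_x=1+2\Gamma(1+\Gamma W)$. Initial states below may depend on the costs and disturbances. Coins tossed afterwards are independent of all three.

Call a letter *$(R_z,\Delta)$-good* on a block, where $\Delta\ge0$, if the following holds from every initial state with $\|x\|_4\le R_x$. Run without interruption, the letter keeps $\|z_t\|_4\le R_z$ and has expected regret at most $\Delta$ on the block.

**Lemma A.3.** *Suppose $\mathsf S$ is a $\Gamma$-stabilizer and $\Gamma\kappa\ell\lambda^{\sqrt\ell}\le\frac12$. Suppose each epoch has a word whose letters are all $(R_z,\Delta)$-good on their blocks. Started from $\|x\|_4\le R_x$, Algorithm 1 keeps $\|z_t\|_4\le C\ell$, and on every later interval*

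$$\mathbb E\,\mathrm{Regret}_I\le\Big(\frac\Delta\ell+\frac C{\sqrt\ell}+C\ell^2\sqrt{\frac{|\mathcal A|\log(2|D|)}n}\Big)|I|+Cn\ell^3 .$$

*Here $C$ depends only on $\Gamma,\kappa,W,L,R_z$.*

*Proof.* Put $v_t=1+\sum_{j<t}\lambda^{t-1-j}\|w_j\|$, so that $\|v_t\|_4\le1+\Gamma W$.

**Arbitrary letters.** Consider a block starting at $s$, in which $\mathsf S$ takes over at time $\sigma\le s+\ell-\sqrt\ell$. Before $\sigma$ we have $\|z_t\|\le\ell$. Either $\sigma=s$ or $\|x_\sigma\|\le\kappa\ell+\|w_{\sigma-1}\|$. So for $t\ge\sigma$, (A.1) gives

$$\|z_t\|\le\Gamma\big(\lambda^{t-s}\|x_s\|+\lambda^{t-\sigma}\kappa\ell+v_t\big).$$

The same bound for the final state yields $\|x_{s+\ell}\|\le\frac12\|x_s\|+\frac12+\Gamma v_{s+\ell}$. By induction every block starts with $\|x\|_4\le R_x$, and $\|z_t\|_4\le C\ell$ throughout.

Let $g_\tau(a)$ be the cost that block $\tau$ would have if $a$ were drawn. The same bounds give $\mathbb E\,g_\tau(a)^2\le C\ell^6$.

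**Good letters.** Let $z'$ be the uninterrupted run of a good letter $a$. Let $E$ be the event that $\|z_t'\|>\ell$ somewhere in the block. Then

$$\Pr(E)\le R_z^4\ell^{-3},\qquad \mathbb E\|x_\sigma\|^2\le\mathbb E\max_t\|z'_t\|^2\le R_z^2\sqrt\ell .$$

By (A.1), the cost from $\sigma$ to the end of the block is at most $C(\|x_\sigma\|^2+\sum_{t\ge\sigma}v_t^2)$. Outside $E$, this sum has $\sqrt\ell$ terms. By Cauchy–Schwarz, $E$ contributes at most $C\ell\sqrt{\Pr(E)}$ to its expectation. The two runs agree before $\sigma$, and costs are nonnegative. Therefore

$$\mathbb E\,g_\tau(a)\le\mathbb E\sum_{t\in\text{block}}c_t(z^\star_t)+\Delta+C\sqrt\ell. \tag{A.2}$$

**Selection.** Let $\hat g_\tau(a)=g_\tau(a)\mathbf 1\{a=a_\tau\}/p_\tau(a)$ on the support of $p_\tau$, and let $(a_\tau^\star)$ be the good word. The exponential-weights inequality for nonnegative losses gives

$$\sum_\tau g_\tau(a_\tau)-\sum_\tau\hat g_\tau(a^\star_\tau)\le\frac{\log|D|}\eta+\frac\eta2\sum_\tau\sum_ap_\tau(a)\hat g_\tau(a)^2.$$

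Condition on the past, on all costs and disturbances, and on the letters' own coins. Then $\hat g_\tau(a_\tau^\star)$ has mean $g_\tau(a^\star_\tau)$, and the inner sum has mean at most $\sum_ag_\tau(a)^2$. Hence

$$\mathbb E\sum_\tau\big(g_\tau(a_\tau)-g_\tau(a_\tau^\star)\big)\le C\ell^3\sqrt{n|\mathcal A|\log(2|D|)}.$$

Combine this with (A.2) and sum over the complete epochs in $I$. There are at most two incomplete epochs, each of expected cost at most $Cn\ell^3$. ∎

### A.4 Proof of Theorem 3.6

**A known family.** Apply Lemma A.1 with $\kappa\rho^\ell\le1/8$ and $\gamma=1/8$. For a suitable $\Lambda$, property 1 of Lemma A.2 holds, and accurate letters are contracting by (2.1). Since $\log|D_n|=o(n)$, that lemma applies for large $n$. It gives one $\Gamma$-stabilizer $\mathsf S$ for all plants in $\mathcal X$.

Apply Lemma A.1 again, with a large perfect square $\ell$ and $\gamma=\ell^{-2}$. Starting the policy at time $s$ from $x_s$ is the same as starting it earlier at rest, with $w_{s-1}=x_s$ and no previous disturbance. By (2.1), this run differs from $z_t^\star$ by at most

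$$\kappa\rho^{t-s}\Big(\|x_s\|+\sum_{j<s}\rho^{s-1-j}\|w_j\|\Big).$$

So an accurate letter started from $\|x_s\|_4\le R_x$ satisfies $\|z_t-z_t^\star\|_4\le C(\rho^{t-s}+1/\ell)$. Also $\|z^\star_t\|_4\le\kappa W/(1-\rho)$. By Assumption 1 the letter is good, with $R_z$ and $\Delta$ independent of $\ell$.

Given $\epsilon>0$, choose $\ell$ and then $n$ large in Lemma A.3. We obtain a routine $\mathsf P$ and a constant $C_0$ such that, from any starting time and any state with $\|x\|_4\le R_x$,

$$\sup_t\|z_t\|_4\le C_0,\qquad\mathbb E\,\mathrm{Regret}_I\le\epsilon|I|+C_0\quad\text{for all later intervals }I. \tag{A.3}$$

**An unknown family.** A *certificate* is a tuple $(\mathsf S,\mathsf P,\Gamma,\kappa,W,L,C_0,\epsilon)$ whose numbers are rational and whose routines have the above forms with rational data. There are countably many certificates; index them by $j$.

An environment consists of a model and a law of costs and disturbances. It *obeys* a certificate if it respects the bounds $\kappa,W,L$, the routine $\mathsf S$ is a $\Gamma$-stabilizer of its plant, and (A.3) holds. We have shown that, for each zero-entropy family, each $W,L$ and each rational $\epsilon>0$, all the corresponding environments obey one common certificate.

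Fix $J$, and consider environments obeying some certificate $j\le J$. Apply Lemma A.2 to the letters $\mathsf S_1,\dots,\mathsf S_J$ and the $J$ constant words. Property 1 holds because each letter switches among finitely many linear rules and the plants are uniformly bounded. For long enough blocks, $\mathsf S_j$ is contracting. Taking $n$ large gives a stabilizer $\bar{\mathsf S}$ common to all these environments.

Now run Algorithm 1 with $\bar{\mathsf S}$ and the constant words over the letters "run $\mathsf S_j$ for $\sqrt\ell$ steps, then run $\mathsf P_j$", for $j\le J$. For large $\ell$, (A.1) shows that the first phase of the correct letter brings the state within the radius required by its certificate. By (A.3) that letter is good, with $R_z$ independent of $\ell$ and $\Delta=\epsilon_j\ell+C\sqrt\ell$.

Choosing $\ell$ and then $n$ large gives an algorithm $\mathsf U_J$ and a constant $C_J$ such that

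$$\mathbb E\,\mathrm{Regret}_I\le(\epsilon_j+1/J)|I|+C_J$$

in every environment obeying certificate $j\le J$.

At horizon $T$, run $\mathsf U_J$ for the largest $J\le T$ with $C_J\le\sqrt T$, or play zero if there is none. This $J$ tends to infinity with $T$. On a zero-entropy family, the upper limit of the worst-case regret divided by $T$ is thus at most every rational $\epsilon>0$. ∎

## Appendix B. Linear Regret at Positive Entropy

We prove Theorem 3.5. Suppose a learner has $\mathbb E\sum_{t\le T}\|e_t\|^2<\epsilon_0T$, where $e_t=z_t-z^\star_t$ and $\epsilon_0\le1$. Fixing its coins, we may assume it is deterministic. We extend it measurably to all observation sequences. No constant chosen below depends on the learner, on $T$, or on $R$.

Write $o_t=(x_{t+1},y_t)\in\mathbb R^d$ and $\mathcal H_s=(o_1,\dots,o_{s-1})$. The history $\mathcal H_s$ determines $z_1,\dots,z_s$. Put

$$V_t=1+\sum_{i\ge0}\rho^{i/2}\|z_{t-i}\|.$$

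Since $\mathbb E\|\zeta_t\|^2\le d$, (2.1) and the assumed tracking bound give

$$\sum_{t\le T}\mathbb EV_t^2\le C_1T,\qquad C_1=C_1(\kappa,\rho,d). \tag{B.1}$$

### B.1 Two Finite-Valued Processes

Given $\omega$, any finitely supported sequence $(z_j)_{j\le t}$ determines disturbances $w_j=x_{j+1}-f_j(z_j)$ for $j<t$. These determine a benchmark trajectory $z^\star$ started at rest. We use this definition of $z^\star$, and of $e$, on fabricated histories as well. By (2.1),

$$\|z_t^\star\|\le C(\|x_t\|+V_{t-1}). \tag{B.2}$$

True observations have the form $o_t=\phi_t+\zeta_t$, where

$$\phi_t=(f_t(z_t),z_t^\star)=\phi(\theta^t\omega;z_t,z_{t-1},\dots),\qquad\|\phi_t\|\le CV_t .$$

**Lemma B.1.** *For every $\delta>0$ there is a finite-valued Borel function $Y$ on $\mathcal X$ with the following property. With $Y_t=Y(\theta^t\omega)$, some function $\bar\phi_t$ of $(Y_t,z_t,z_{t-1},\dots)$ satisfies $\|\phi_t-\bar\phi_t\|\le\delta V_t$.*

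*Proof.* By (2.1), discarding disturbances more than $N$ steps old changes $\phi_t$ by at most $C\rho^{N/2}V_t$. The truncated map is a finite composition of uniformly Lipschitz maps, each depending continuously on $\omega$ in the norm $\|\cdot\|_*$ of Section 4. Thus $\omega\mapsto\phi(\omega;\cdot)$ is continuous for the norm $\sup\|\phi\|/V$.

Partition the compact set $\mathcal X$ into finitely many Borel cells on which this map varies by at most $\delta$. Let $Y$ name the cell, and define $\bar\phi$ using one representative of each cell. ∎

Since the policy entropy is positive, some scalar entry $k_t=\mathbf e_p^\top K_t^{[i]}\mathbf e_q$ has positive entropy. We use two standard facts [21, Chapters 4 and 8].

- The topological entropy of a homeomorphism of a compact metric space is the supremum of the entropies of its invariant probability measures.
- The entropy of a bounded stationary real process is the limit of the entropy rates of its quantizations, along refining finite interval partitions with mesh tending to zero.

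The first fact gives a stationary law of positive entropy on the sequences $(k_t)$. Lift it to any probability measure on $\mathcal X$, and take a weak limit point of the averages of its shifts. This gives an invariant lift $\mu$.

The second fact gives a finite-valued quantization $Z_t=\mathsf q(k_t)$ with entropy rate $h_Z>0$. We choose the cut points of $\mathsf q$ to avoid the atoms of $k_0$. Fix $Y$ from Lemma B.1 with $C_1\delta^2\le h_Z/8$.

**Lemma B.2 (Pinsker).** *For all large $n$, $H(Z_n\mid Z_{<n},Y_{<0})\ge3h_Z/4$.*

*Proof.* Call this entropy $h_n$. By stationarity it is nondecreasing in $n$. If $h'$ is the entropy rate of $(Z,Y)$, then

$$nh'=H(Z_{0:n-1},Y_{0:n-1}\mid Z_{<0},Y_{<0})\le\sum_{j=0}^{n-1}h_j+H(Y_{0:n-1}\mid Z_{0:n-1}).$$

The last term is $n(h'-h_Z)+o(n)$. Hence $\lim_nh_n\ge h_Z$. ∎

Fix such an $n>i$, and set $T_0=2n$. Below, averages are over $s=1,\dots,T-n$.

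### B.2 The Distant Future Is Unpredictable

**Lemma B.3.** *There is $\alpha>0$ such that, for all sufficiently large $R$, any randomized predictors of $Z_{s+n}$ from $\mathcal H_s$ have average error probability at least $\alpha$.*

*Proof.* Put $\mathcal G_s=(Z_{<s+n},Y_{<s})$, which is a function of $\omega$. Define

$$I_s=I(\omega;\mathcal H_s\mid\mathcal G_s),\qquad b_s=I(\omega;o_s\mid\mathcal H_s,\mathcal G_{s+1}).$$

Let $p_R$ be the standard Gaussian mass of the ball of radius $R$. Bound $b_s$ by the expected divergence of the law of $o_s$, given $(\omega,\mathcal H_s)$, from $N(\bar\phi_s,I_d)$. Since $\zeta_s$ is centered, this gives

$$b_s\le\log(1/p_R)+\tfrac12\mathbb E\|\phi_s-\bar\phi_s\|^2\le\log(1/p_R)+\tfrac12\delta^2\,\mathbb EV_s^2 .$$

By (B.1), the average of $b_s$ is at most $h_Z/4$ once $\log(1/p_R)\le h_Z/8$.

The chain rule gives

$$I_s=I(Z_{s+n},Y_s;\mathcal H_s\mid\mathcal G_s)+I(\omega;\mathcal H_s\mid\mathcal G_{s+1}),\qquad I_{s+1}=I(\omega;\mathcal H_s\mid\mathcal G_{s+1})+b_s .$$

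Since $I_1=0$, all these terms are finite, and

$$I(Z_{s+n};\mathcal H_s\mid\mathcal G_s)\le I_s-I_{s+1}+b_s.$$

The differences telescope, so the left side has average at most $h_Z/4$. By Lemma B.2, $H(Z_{s+n}\mid\mathcal H_s)$ has average at least $h_Z/2$. Fano's inequality and concavity give $\alpha$, depending only on $h_Z$ and the number of values of $Z$. ∎

### B.3 A Successful Learner Predicts It

**The predictor.** Given $\mathcal H_s$, continue the learner twice on fabricated observations.

- In the first run, $o'_s,\dots,o'_{s+n-1}$ are independent standard Gaussians.
- The second run uses the same observations, except that $x''_{s+n-i}=x'_{s+n-i}+\mathbf e_q$.

Output $\mathsf q(\hat k)$, where $\hat k=\mathbf e_p^\top(u''_{s+n}-u'_{s+n})$. This uses only $\mathcal H_s$ and independent randomness.

Fix $\gamma\in(0,1]$, and say a run *fails* if $\|e_t\|>\gamma$ for some $s<t\le s+n$. The benchmark trajectories of the two runs agree through time $s$, and both follow the policy. Hence

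$$u''^\star_{s+n}-u'^\star_{s+n}=\sum_{j=0}^{n-1}K_{s+n}^{[j]}\big(x''^\star_{s+n-j}-x'^\star_{s+n-j}\big).$$

If neither run fails, replacing starred quantities by unstarred ones gives

$$|\hat k-k_{s+n}|\le2\gamma\Big(1+\sum_{j=0}^{n-1}\|K_{s+n}^{[j]}\|\Big)\le2\gamma(1+\kappa)^n. \tag{B.3}$$

**Failure is unlikely.** Fix $r\ge1$, and condition on $(\omega,\mathcal H_s)$ with $V_s\le r$. For $s<t\le s+n$, let $F_t$ be the set of continuations $(o_s,\dots,o_{t-1})$ whose entries all have norm at most $r$ and whose first failure occurs at time $t$.

On $F_t$, (B.2) gives $\|z_j\|\le1+C(r+V_{j-1})$ for $s<j<t$. Also $V_j\le V_{j-1}+\|z_j\|$. By induction there is a constant $C_2=C_2(n,\kappa,\rho)$ with

$$\|o_j-\phi_j\|\le C_2r\qquad(s\le j<t).$$

Suppose $R\ge C_2r$, and put $\Theta=\exp(nC_2^2r^2/2)$. On $F_t$, the density of the true continuation is at least $(2\pi)^{-d(t-s)/2}/\Theta$. The density of either fabricated continuation is at most $(2\pi)^{-d(t-s)/2}$. Therefore

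$$\Pr\nolimits_{\rm fab}(F_t)\le\Theta\Pr\nolimits_{\rm true}(F_t)\le\Theta\gamma^{-2}\,\mathbb E\big[\|e_t\|^2\mid\omega,\mathcal H_s\big].$$

**Conclusion.** By this estimate, (B.1) and (B.3), the average error probability of the predictor is at most

$$\mu\big\{k_0\text{ is within }2\gamma(1+\kappa)^n\text{ of a cut point}\big\}+\frac{2C_1}{r^2}+\Pr\big(\max_j\|o'_j\|>r-1\big)+\frac{4n\Theta\epsilon_0}{\gamma^2}.$$

Choose $\gamma$, then $r$, then $\epsilon_0$, so that each term is below $\alpha/4$. Choose $R_0\ge C_2r$ large enough for Lemma B.3. The predictor then contradicts that lemma. ∎

## Appendix C. Consequences and Extensions

### C.1 Proof of Corollary 3.7

In part 1, open-loop stability gives Assumption 2 for both classes. The parameter $M$ is constant in time, so it has zero entropy. For DRC, each $K_t^{[i]}$ is a polynomial in $M$ and finitely many Markov parameters. For DAC, it is a polynomial in $M$ and finitely many plant matrices. The resulting families are therefore compact, and Fact 3.2 gives sufficiency.

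For necessity, suppose the policy entropy is zero. Consider the finitely many policies with $M=M^{[0]}=\pm R_M\mathbf e_p\mathbf e_q^\top$.

For DRC we have $K_t^{[0]}=M$ and, for $i\ge1$,

$$K_t^{[i]}=-MG_{t-1}^{[i-1]}M-M\sum_{j=0}^{i-2}G_{t-1}^{[j]}K_{t-1-j}^{[i-1-j]}.$$

The first term determines entry $(q,p)$ of $G_{t-1}^{[i-1]}$. Induction and Fact 3.2 give $h(G^{[i]})=0$ for all $i$.

For DAC we have $K_t^{[1]}=-MA_{t-1}-MB_{t-1}M$. The two signs of $M$ determine $MA_{t-1}$ and $MB_{t-1}M$. Varying $p,q$ gives $h(A,B)=0$. Theorem 3.4 now proves part 1.

In part 2, the pairs satisfying (2.1) form a closed shift-invariant set. Their gains are constant in time, so the policy entropy is zero. ∎

### C.2 Proof of Theorem 4.1

By (4.1), $x^\top P_tx$ is a uniform Lyapunov function, so Assumption 2 holds. Completing squares shows that $x^\top P_tx$ is the optimal noise-free infinite-horizon cost, since finite cost forces the state to zero. The bounded solution is therefore unique. Its graph is closed, so $P_0$ and $K_0$ are continuous on $\mathcal P$.

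With noise, completing squares gives, for every controller of finite expected cost,

$$\mathbb E\sum_{t\le\tau}c(z_t)+\mathbb E\,x_{\tau+1}^\top P_{\tau+1}x_{\tau+1}\ge\sum_{t\le\tau}\operatorname{tr}P_{t+1},$$

with equality for the policy $K$. Thus $J_T^\star\le J_T(K)\le\sum_{t\le T}\operatorname{tr}P_{t+1}\le CT$. The optimal controller therefore has $\mathbb E\|x_{\tau+1}\|^2\le C\sqrt T$ for some $\tau\in[T-\sqrt T-1,T)$. Using this $\tau$ gives

$$J_T(K)-J_T^\star\le C\sqrt T.$$

The upper bound now follows from Theorem 3.6.

For the lower bound, a controller that knows the plant can recover past disturbances and simulate both the learner and $K$. It can thus realize the trajectory $(z+z^\star)/2$. The parallelogram identity gives

$$J_T({\rm alg})-J_T^\star\ge\tfrac12\,\mathbb E\sum_{t\le T}c(z_t-z_t^\star)-\big(J_T(K)-J_T^\star\big).$$

Average over $\mu$ and apply Theorem 3.5 with $R=\infty$ to a learner that ignores $y_t$. ∎

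### C.3 Proof of Theorem 4.2

The known-family argument of Appendix A uses linearity only through Lemma A.1. By compactness, for each $\delta>0$ there are finitely many points and a $\delta'>0$ such that policies agreeing within $\delta'$ at those points are $\delta$-close in $\|\cdot\|_*$. The hypothesis therefore gives $e^{o(n)}$ covers of the policy sequences in that norm.

Take as letters the $\ell$-tuples from a finite net of the policies. The Lipschitz bounds and induction over a block make the rounded letter $C_\ell\delta$-accurate. This proves the analogue of Lemma A.1. Hence (A.3) holds for every $\epsilon$, which is the upper bound.

Appendix B uses linearity only in the predictor. Choose $x^0$ and $p$ such that $k_t=\mathbf e_p^\top\pi_t(x^0)$ has positive entropy. Use a single fabricated run, in which $x'_{s+n}$ is uniform on the ball of radius $\gamma$ around $x^0$. All other coordinates remain Gaussian. Put $\hat k=\mathbf e_p^\top u'_{s+n}$.

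If the run does not fail, then $|\hat k-k_{s+n}|\le(1+2\kappa)\gamma$, which replaces (B.3). The fabricated density is still bounded, so $\Theta$ changes only by a factor depending on $\gamma$ and $d_x$. The constants can be chosen in the same order, and Theorem 3.5 follows. For $W\ge R_0$ no rescaling is needed, so the costs of Section 3.1 give linear regret. ∎
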